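# 2k Demonstrations per Expert Are Necessary and Sufficient for Batch Model-Free Inverse Reinforcement Learning about k Intentions

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch model-free Inverse Reinforcement Learning (IRL) about multiple intentions asks for the $k$ rewards pursued by $m$ experts, given $n$ trajectories from each and no access to the environment. Its promise is that many experts can make up for few demonstrations. We determine when this is true in the gradient-based model, where experts with the same intention may all behave differently. If the policies are known, uniformly consistent recovery as $m\to\infty$ is possible if and only if $n\ge 2k$. Above this threshold, for fixed $k$ and well-conditioned instances, the minimax error has order $(\rho+\rho^{2k})/\sqrt m$, where $\rho$ is the noise level of one expert's gradient estimate. A spectral algorithm attains this rate and also finds $k$. For unknown linear Gaussian policies with $p$ features, $2k+2p$ trajectories give the same rate, and $\max\{2k,p+1\}$ are necessary. Finally, exponentially many experts are needed when $\rho\ge2$, whereas polynomially many trajectories per expert allow a fully polynomial algorithm, however large $m$ is.

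## 1 Introduction

Inverse Reinforcement Learning (IRL, Ng and Russell, 2000) explains demonstrated behavior by a reward function. When the demonstrations come from a population, several rewards may be needed. This is IRL about Multiple Intentions (MI-IRL, Babes et al., 2011).

Ramponi et al. (2020) studied MI-IRL in the *batch model-free* setting, where the learner has no model and cannot collect more data. They use the fact that an expert's policy gradient vanishes under its own reward. They also stress that intent clustering differs from behavioral clustering: agents who act differently may share a goal, and their data should then be pooled. Their error bound, however, concerns a single expert whose number of trajectories grows.

Applications such as social networks have the opposite shape. There are very many experts, and each supplies a few noisy trajectories. No expert can be classified with certainty, no policy can be cloned exactly, and each new expert brings a new unknown trajectory distribution. Can pooling still recover the intentions, and how many demonstrations must each expert give?

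We answer these questions as follows.

- **Exact threshold and rate.** With known policies, $2k$ trajectories per expert suffice, whatever the number of behaviors, the horizon, the dimensions and the noise level (Section 4). With $2k-1$, no estimator is uniformly consistent. We also determine the minimax rate in $m$, $n$ and the noise level (Section 6).
- **Unknown policies.** For linear Gaussian policies, the bias of behavioral cloning can be removed exactly. The threshold becomes $\Theta(k+p)$, where $p$ is the number of policy features, and the rate is unchanged (Section 5).
- **Dependence on $k$.** At high noise, the number of experts must be exponential in $k$. With polynomially many trajectories per expert, independently of $m$ and of the target accuracy, both the error and the running time are polynomial in $k$ (Section 4.2).

Section 3 first shows that the existing likelihood objective is inconsistent in this regime. Section 7 discusses related works. All proofs are in Appendix A.

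## 2 Preliminaries

**Markov Decision Processes without Reward** We consider Markov Decision Processes (MDPs) with arbitrary state and action spaces, horizon $T$, discount factor $\gamma\in(0,1)$ and known features $\phi(s,a)\in\mathbb R^q$, $q\ge2$. A reward is $\omega^\top\phi$, with $\omega$ in the probability simplex. A differentiable policy $\pi_\theta$, $\theta\in\mathbb R^d$, has feature expectations $\psi(\theta)=\mathbb E\sum_{t<T}\gamma^t\phi(s_t,a_t)$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $C,c>0$ denote absolute constants.

**Multiple-Intent IRL** Expert $i\in\{1,\dots,m\}$ plays $\pi_{\theta_i}$ and supplies $n$ trajectories. All trajectories are independent. The environments are unknown, and our upper bounds do not require them to be shared. Let $M_i\in\mathbb R^{d\times q}$ be the Jacobian of expert $i$'s feature expectations at $\theta_i$. As in Ramponi et al. (2020), there are distinct unknown weights $\Omega=\{\omega_1,\dots,\omega_k\}$ and unknown labels $r_i$ such that

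$$M_i\,\omega_{r_i}=0. \tag{1}$$

If the policy is known, a trajectory gives the gradient estimate

$$X=\sum_{t<T}\nabla_\theta\log\pi_{\theta_i}(a_t|s_t)\,\Phi_t^\top,\qquad \Phi_t=\sum_{t\le t'<T}\gamma^{t'}\phi(s_{t'},a_{t'}).$$

After scaling the features, our only assumption on the estimates $X_{i1},\dots,X_{in}$ is

$$\mathbb EX_{il}=M_i,\qquad \|M_i\|\le1,\qquad \mathbb E\|X_{il}-M_i\|^2\le\sigma^2, \tag{2}$$

with $\sigma>0$. We write

$$\rho=\frac{\sigma}{\sqrt n},\qquad \mathcal R=\frac{\rho+\rho^{2k}}{\sqrt m}.$$

**Error and regularity** A weight is determined by the line it spans. We compare lines by the sine of their angle, and finite sets of lines by the resulting Hausdorff distance, $\operatorname{dist}\le1$. An instance is *$(\alpha,s_*,\Delta)$-regular*, for $\alpha,s_*,\Delta\in(0,1]$, if:

1. each intention has at least $\alpha m$ experts;
2. the $(q-1)$-th singular value of each $M_i$ is at least $s_*$;
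3. the weights are *$\Delta$-separated*, that is, $\sin\angle(\omega_j,\omega_h)\ge\Delta$ for $j\ne h$.

The second condition is the one used in the single-expert analysis of Ramponi et al. (2020).

**Forms** We identify a homogeneous polynomial, or *form*, $P$ of degree $h$ with the symmetric tensor satisfying $P(x)=\langle P,x^{\otimes h}\rangle$. The tensor $M^{\otimes h}P$ corresponds to $P\circ M^\top$. For forms of degrees $a$ and $b$, Bombieri's inequality (Beauzamy et al., 1990) states that

$$\tbinom{a+b}{a}^{-1/2}\|P\|\|Q\|\le\|PQ\|\le\|P\|\|Q\|. \tag{3}$$

## 3 Likelihood-based approaches to MI-IRL

Gradient IRL (GIRL, Pirotta and Restelli, 2016) looks for an approximate null vector of the mean $\bar X_i$ of an expert's estimates. Multiple-Intention Σ-GIRL (Ramponi et al., 2020) profiles out $M_i$ from a Gaussian likelihood and fits a mixture. When the covariance of $\bar X_i$ is $\rho^2I$, its objective is, up to a constant,

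$$\frac1m\sum_{i=1}^m\log\sum_{j=1}^k\alpha_j\exp\Big(-\frac{\|\bar X_iw_j\|^2}{2\rho^2\|w_j\|^2}\Big). \tag{4}$$

The $M_i$ are incidental parameters in the sense of Neyman and Scott (1948). They can defeat this objective even when its noise model is exactly right.

**Proposition 3.1.** *Let $k=q=2$ and $d=1$. Let the $M_i$ be i.i.d. with $\|M_i\|\le1$, and let $\bar X_i\sim\mathcal N(M_i,\rho^2I)$. For every $\epsilon>0$ and every sufficiently large $\rho$, almost surely, all limit points as $m\to\infty$ of the weights maximizing (4) are within distance $\epsilon$ of $\{(1,0),(0,1)\}$, whatever the true intentions.*

Noise alone thus produces two opposite intentions, and more experts do not help.

## 4 Product Gradient Inverse Reinforcement Learning

Our method, Product-GIRL, does not assign experts to clusters. Weights $w_1,\dots,w_k$ satisfy (1) for some labels exactly when

$$L(w_1,\dots,w_k)=\frac1m\sum_{i=1}^m\prod_{j=1}^k\|M_iw_j\|^2$$

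vanishes. Each summand has degree $2k$ in $M_i$, so $2k$ trajectories estimate it without bias under any noise distribution.

For $h\le n/2$, split each expert's data into $2h$ blocks of size $\lfloor n/2h\rfloor$, with means $Y_{i,1},\dots,Y_{i,2h}$. With $\operatorname{sym}B=(B+B^\top)/2$, define

$$U_{i,h}=\bigotimes_{j=1}^h\operatorname{sym}\big(Y_{i,2j-1}^\top Y_{i,2j}\big),\qquad \widehat H_h=\frac1m\sum_iU_{i,h},\qquad H_h=\frac1m\sum_i(M_i^\top M_i)^{\otimes h}. \tag{5}$$

Lemma A.1 shows that $\widehat H_h$ is unbiased for $H_h$, with mean squared error at most

$$\varepsilon_h^2=\frac{(1+4h\rho^2)^{2h}-1}{m}.$$

The binomial expansion gives $\varepsilon_k\le(1+4k)^k\mathcal R$.

The form $P^*(x)=\prod_j\omega_j^\top x$ satisfies $P^*\circ M_i^\top=0$ for every $i$, so it is a null vector of $H_k$. We estimate this vector and then factor it, using the differentiation step of Vidal et al. (2005).

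> **Algorithm 1** Product-GIRL
>
> **input:** estimates $X_{il}$, noise bound $\sigma$, confidence level $\delta\in(0,1)$
>
> 1. Find the first $h$ for which the minimum of $\langle P,\widehat H_hP\rangle$ over unit forms of degree $h$ is at most $\tau_h=\varepsilon_h\sqrt{2^{h+1}/\delta}$. If $k$ is known, set $h=k$ instead.
> 2. Compute a minimizer $\widehat P$. This is an eigenvector problem.
> 3. Draw $g$ uniformly from $[-1,1]^q$ and find the roots $\hat t_j$ of $t\mapsto\widehat P(t\mathbf 1-g)$.
>
> **return** the set $\widehat\Omega$ of lines spanned by the vectors $\nabla\widehat P(\hat t_j\mathbf 1-g)$

If a step is undefined or a root is not real, the algorithm returns an arbitrary line.

### 4.1 Theoretical Analysis

Our first result needs no regularity. With $2k$ trajectories per expert, one can always find $k$ rewards that asymptotically explain the population.

**Theorem 4.1.** *Assume (1), (2) and $n\ge2k$. Let $\hat w_1,\dots,\hat w_k$ minimize $\langle\bigotimes_jw_j,\widehat H_k\bigotimes_jw_j\rangle$ over weights in the simplex. Then*

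$$\mathbb E\Big[\frac1m\sum_{i=1}^m\min_j\|M_i\hat w_j\|^{2k}\Big]\le2\varepsilon_k.$$

To recover the weights themselves, let $\lambda$ be the second smallest eigenvalue of $H_k$ on forms of degree $k$.

**Theorem 4.2.** *Assume (1), (2), $n\ge2k$, $\lambda>0$ and $\Delta$-separation. With probability at least $1-\delta$, Algorithm 1 runs in time polynomial in $(m,n,d,q^k)$ and*

$$\operatorname{dist}(\widehat\Omega,\Omega)\le\frac1\lambda\Big(\frac{2kq}{\delta\Delta}\Big)^{Ck}\,\frac{\rho+\rho^{2k}}{\sqrt m}. \tag{6}$$

*On the same event, it returns exactly $k$ lines if the right-hand side is below one. Every $(\alpha,s_*,\Delta)$-regular instance satisfies*

$$\lambda\ge\frac{\alpha s_*^{2k}}4\Big(\frac{\Delta^2}{4k}\Big)^{k-1}. \tag{7}$$

The theorem allows $\rho$ to be so large that no individual can be classified much better than by chance. It also covers experts who cannot reveal their own reward even with infinite data. Indeed, $\lambda>0$ requires only that the multiples of $P^*$ be the only forms of degree $k$ vanishing on the row spaces of all the $M_i$. This can hold when every $M_i$ has rank one.

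### 4.2 Polynomial Dependence on the Number of Intentions

Section 6 shows that exponential dependence on $k$ is unavoidable at high noise. At low noise one can first classify the experts. However, for fixed $n$ a fixed fraction may be misclassified, and the resulting bias does not shrink with $m$. A product of independent factors cancels it.

We use one third of the data to compute estimates $\widehat M_i$, unit directions $w_j^0$ and labels $\hat r_i$. The rest gives independent means $Y_i,Z_{i1},\dots,Z_{ik}$. For unit vectors $W=(w_1,\dots,w_k)$, let

$$u_{ih}=\frac{\widehat M_iw_h^0}{\max\{\|\widehat M_iw_h^0\|,\ s_*\Delta/2\}^2},\qquad c_i(W)=\prod_{h\ne\hat r_i}u_{ih}^\top Z_{ih}w_h.$$

Starting from $(w_j^0)_j$, we update all directions simultaneously:

$$w_j\leftarrow\arg\min_{\|w\|=1,\ w^\top w_j^0\ge0}\Big\|\sum_{i:\hat r_i=j}c_i(W)\,\widehat M_i^\top Y_i\,w\Big\|. \tag{8}$$

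The weight $c_i$ is close to one for a typical expert. At the true directions, it has mean exactly zero for every misclassified expert.

**Theorem 4.3.** *Assume (1), (2) and $(\alpha,s_*,\Delta)$-regularity, with $k,\sigma,\alpha,s_*,\Delta$ known. Suppose that*

$$n\ge(1+\sigma^2)\Big(\frac{2k}{s_*\Delta}\Big)^{C}\log\frac2\alpha.$$

*With the initialization of Appendix A.3, $N$ iterations of (8) take time polynomial in $(m,n,d,q,k,N)$. With probability at least $0.9$, they give*

$$\operatorname{dist}(\widehat\Omega,\Omega)\le2^{-N}+\frac{C\sigma}{s_*^2}\sqrt{\frac k{\alpha mn}}.$$

## 5 Product-GIRL with Unknown Policies

We now assume that only trajectories are observed. We consider linear Gaussian policies, the class used in the simulated domains of Ramponi et al. (2020):

$$a_t\sim\mathcal N(K_if(s_t),\Lambda_i),\qquad f(s)\in\mathbb R^p,\quad\|f(s)\|\le1.$$

The map $f$ is known. The gains $K_i$ and covariances $\Lambda_i\succ0$ are unknown and specific to each expert. For a trajectory $\tau$, define

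$$X(\tau;K)=\sum_{t<T}\big(f(s_t)\otimes(a_t-Kf(s_t))\big)\Phi_t^\top.$$

In this section, $M_i=\mathbb EX(\tau;K_i)$, again scaled so that $\|M_i\|\le1$. This is the Jacobian with respect to $K$, multiplied on the left by $I_p\otimes\Lambda_i$, so its null space is unchanged. Let $\beta=\sum_t\sup_\tau\|\Phi_t\|$. We assume that

$$\sigma^2\ge p\beta^2\operatorname{tr}\Lambda_i,\qquad \Gamma_i=\frac1T\sum_{t<T}\mathbb E\big[f(s_t)f(s_t)^\top\big]\succeq\nu I,\quad\nu>0. \tag{9}$$

Substituting an ordinary estimate of $K_i$ in (5) biases the product. We instead use a *complex* estimate whose error is circularly symmetric. Every polynomial of such an estimate is unbiased, a device from the measurement error literature (Stefanski, 1989).

Let $p_0=2p$, or $p_0=p$ if $\Lambda_i$ is known, and let $b=\lfloor n/(2k+p_0)\rfloor$. For each expert:

1. Set aside $N=bp_0$ trajectories and keep one uniformly random time step from each. Collect the features and actions as the columns of matrices $F$ and $A$. Put $S=FF^\top$ and $\mu_i=\lambda_{\min}(S/N)$.
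2. If $\mu_i>0$, choose from $F$ a matrix $Q\in\mathbb R^{N\times p}$ with orthonormal columns and $FQ=0$. Set
$$\widetilde K_i=AF^\top S^{-1}+\mathrm i\,(AQ)S^{-1/2},\qquad \mathrm i^2=-1.$$
If $\Lambda_i$ is known, replace $AQ$ by $p$ simulated $\mathcal N(0,\Lambda_i)$ columns.
3. Compute $U_{i,k}$ as in (5) from $2k$ further blocks of size $b$, using $X(\tau;\widetilde K_i)$ and transposes without conjugation.

Finally, run Algorithm 1 with $h=k$ and $\widehat H_k=\frac1m\sum_i\mu_i^k\operatorname{Re}U_{i,k}$. Experts with $\mu_i=0$ contribute zero. The weights $\mu_i^k$ control the variance and do not change the null vector.

**Theorem 5.1.** *Assume (1), (9), $n\ge2k+p_0$, $\lambda>0$ and $\Delta$-separation. With probability at least $1-\delta$,*

$$\operatorname{dist}(\widehat\Omega,\Omega)\le\frac1{\lambda\nu_0^k}\Big(\frac{2kpq}{\delta\Delta}\Big)^{Ck}\,\frac{\rho+\rho^{2k}}{\sqrt m},$$

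*where $\nu_0=(\nu/e)^p$. If $n\ge16(k+p)/\nu^2$, one may take $\nu_0=\nu/2$.*

## 6 Lower Bounds

The following bounds apply to all estimators that see the full trajectories and know $k$, including estimators that try to learn a model.

**Theorem 6.1.** *Let $k,n\ge1$, $\sigma\ge18$ and $m\ge8k\log(10k)$. For every estimator, there is a $(\frac1{2k},\frac1{2k},\frac1{k^2})$-regular instance satisfying (1) and (2), with $q=2$ and known policies, on which, with probability at least $1/3$,*

$$\operatorname{dist}(\widehat\Omega,\Omega)\ge\begin{cases}1/24&\text{if }n<2k,\\[2pt] c\min\Big\{1,\dfrac{\rho+\rho^{2k}}{\sqrt m}\Big\}&\text{if }n\ge2k.\end{cases}$$

*The instance can be taken to have either of the following forms:*

*(a) The experts share the transition kernel, start from different states, and are globally optimal in a linear Gaussian class with $d=p=1$. Condition (9) holds with $\nu=1/2$.*

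*(b) The experts share the entire MDP and are locally optimal in a class with $d=2$.*

Theorems 4.2 and 6.1 show that the threshold is exactly $2k$. They also show that, for fixed $k$, the minimax error on this class has order $\min\{1,\mathcal R\}$. Since $c$ is absolute, the error stays constant until $m$ is of order $\rho^{4k}$, which is exponential in $k$ when $\rho\ge2$.

The threshold remains linear in $k$ for globally optimal experts in a single MDP. The dependence on $p$ in Theorem 5.1 is also necessary.

**Theorem 6.2.** *Consider either of the following settings:*

*(a) a single MDP, known policies that are globally optimal in their class, and $n<k$;*

*(b) the model of Section 5, even with known $\Lambda_i$, and $n<\max\{2k,p+1\}$.*

*There are positive $\sigma,\alpha,s_*,\Delta,\nu,\epsilon$, depending only on $k$ and $p$, such that for all large $m$, every estimator has error at least $\epsilon$ with probability at least $1/3$ on some $(\alpha,s_*,\Delta)$-regular instance.*

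## 7 Related Works

MI-IRL has been approached through expectation-maximization (Babes et al., 2011; Ramponi et al., 2020) and Bayesian nonparametrics (Choi and Kim, 2012). Recent guarantees concern soft-optimal experts in finite MDPs with known dynamics. Zhu et al. (2026) prove identifiability of mixtures of finitely many reward–temperature pairs, from trajectories whose length grows with the numbers of pairs and states. Tran et al. (2026) give finite-sample bounds when the policy logits have low rank. To our knowledge, no earlier result gives consistent model-free MI-IRL with bounded data per expert and an unbounded number of behaviors.

The closest identifiability result is that of Vandermeulen and Scott (2019). A mixture of $K$ arbitrary distributions is identifiable from groups of $2K-1$ samples, and is determined among all finite mixtures by groups of $2K$. Their proofs also use tensor powers. In our setting, $K$ counts behaviors and can equal $m$, whereas our threshold counts only intentions.

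Fitting and differentiating a product of linear forms is the generalized PCA of Vidal et al. (2005). González-Sanz et al. (2025) debias its moment matrix using a known noise distribution. Duchi et al. (2022) use cross-products of two samples per user to recover one subspace at the optimal rate under unknown noise. This corresponds to our case $k=1$ with known policies. Mixed linear regression from small batches is studied by Kong et al. (2020) and Jain et al. (2023). Regression noise is uncorrelated with the covariates, whereas here all columns of a Jacobian estimate may have correlated errors. Choi and Okui (2024) treat latent groups defined by instrumental moment conditions, with a number of observations per unit that tends to infinity.

Our lower bounds use moment matching, as is standard for mixtures and for estimation at high noise (Wu and Yang, 2020; Bandeira et al., 2020). The additional task here is to match the laws of whole trajectories while every expert remains optimal.

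## 8 Discussion and Conclusions

Many experts can make up for few demonstrations, provided that each gives at least $2k$. This number does not depend on how diverse their behaviors are, and neither individual labels nor individual policies need to be estimated consistently.

The results have several limits. The lower bounds are worst-case statements in which different experts visit different states. In a small, well-covered MDP, one could instead learn a model from the pooled data. For globally optimal experts in a single MDP, we locate the threshold only between $k$ and $2k$. For unknown policies, we treat only the linear Gaussian class and determine the threshold within a factor of three. We have not optimized the dependence of (6) on $k$ and $q$, and we have not evaluated the algorithms empirically.

## A Proofs

Throughout, $v_j=\omega_j/\|\omega_j\|$ and $G_i=M_i^\top M_i$. Other auxiliary symbols are local to each proof.

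### A.1 Proof of Proposition 3.1

Normalize $w_1,w_2$ to unit length. The $i$-th summand of (4) is $F(\bar X_i/\rho)$, where

$$F(x)=\log\big(\alpha_1e^{-(xw_1)^2/2}+\alpha_2e^{-(xw_2)^2/2}\big).$$

This function is continuous in the parameters, which range over a compact set. It satisfies $|F(x)|\le\|x\|^2/2$ and $\|\nabla F(x)\|\le\|x\|$. By the uniform law of large numbers, (4) converges uniformly to $\mathbb EF(Z+M_1/\rho)$, with $Z\sim\mathcal N(0,I)$. As $\rho\to\infty$, this converges uniformly to $\mathbb EF(Z)$.

Let $D=\frac14[(Zw_1)^2-(Zw_2)^2]$. The vectors $w_1\pm w_2$ are orthogonal, so $D$ has the law of $\frac12\sin\angle(w_1,w_2)Z_1Z_2$. Averaging over $\pm D$ gives

$$\mathbb EF(Z)=-\tfrac12+\mathbb E\log(\alpha_1e^{-D}+\alpha_2e^D)=-\tfrac12+\tfrac12\mathbb E\log(1+4\alpha_1\alpha_2\sinh^2D).$$

This is maximal exactly when $\alpha_1=\alpha_2$ and $w_1\perp w_2$. The only orthogonal pair in the simplex consists of its vertices. Uniform convergence and compactness give the claim. ∎

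### A.2 Proofs of Theorems 4.1 and 4.2

**Lemma A.1.** *If $2h\le n$, then $\mathbb E\widehat H_h=H_h$ and $\mathbb E\|\widehat H_h-H_h\|^2\le\varepsilon_h^2$.*

*Proof.* Unbiasedness follows from the independence of the blocks. Each block mean has mean squared error at most $v=4h\rho^2$. For two block errors $E,E'$, the matrices $M_i^\top E'$, $E^\top M_i$ and $E^\top E'$ are orthogonal in $L^2$. Each factor of $U_{i,h}$ therefore has mean $G_i$ and mean squared error at most $2v+v^2$. The Frobenius norm is multiplicative on tensor products and $\|G_i\|\le1$, so

$$\mathbb E\|U_{i,h}-G_i^{\otimes h}\|^2\le(\|G_i\|^2+2v+v^2)^h-\|G_i\|^{2h}\le(1+v)^{2h}-1.$$

Averaging over independent experts divides this bound by $m$. ∎

*Proof of Theorem 4.1.* We have $L(w_1,\dots,w_k)=\langle\bigotimes_jw_j,H_k\bigotimes_jw_j\rangle$ and $\|\bigotimes_jw_j\|\le1$. The empirical objective is thus uniformly within $\|\widehat H_k-H_k\|$ of $L$. Since $L$ vanishes at the true weights, $L(\hat w_1,\dots,\hat w_k)\le2\|\widehat H_k-H_k\|$. Bound each product below by the $k$-th power of its smallest factor and apply Lemma A.1. ∎

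**Lemma A.2.** *For $h<k$, the smallest eigenvalue of $H_h$ on forms is at least $2^{-k}\lambda$. Regular instances satisfy (7).*

*Proof.* Note that $\langle P,H_hP\rangle=\frac1m\sum_i\|P\circ M_i^\top\|^2$. Let $P$ be a unit form of degree $h<k$. The forms of degree $k-h$ have dimension at least two, so one of unit norm, $Q$, satisfies $PQ\perp P^*$. By (3) and $\|Q\circ M_i^\top\|\le1$,

$$2^{-k}\lambda\le\lambda\|PQ\|^2\le\frac1m\sum_i\|(P\circ M_i^\top)(Q\circ M_i^\top)\|^2\le\langle P,H_hP\rangle.$$

For (7), let $\ell_j(x)=v_j^\top x$ and $\Pi_j=I-v_jv_j^\top$. Take a unit form $P_0\perp P^*$ of degree $k$. Define forms $P_1,\dots,P_k$ by

$$P_{j-1}=P_{j-1}\circ\Pi_j+\ell_jP_j. \tag{10}$$

This is possible because $P_{j-1}-P_{j-1}\circ\Pi_j$ vanishes on $\{\ell_j=0\}$. For $0\le j<k$, put $e_j=\max_{h>j}\|P_j\circ\Pi_h\|$.

Compose (10) with $\Pi_h$, for $h>j$. Composition with an orthogonal projection does not increase the norm, and $\|\ell_j\circ\Pi_h\|\ge\Delta$. Thus (3) gives $(\Delta/\sqrt k)\,e_j\le2e_{j-1}$. Unrolling (10),

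$$P_0=\sum_{j=1}^k\ell_1\cdots\ell_{j-1}\,(P_{j-1}\circ\Pi_j)+P_k\,\ell_1\cdots\ell_k.$$

The last term is a multiple of $P^*$, hence orthogonal to $P_0$. Therefore

$$1\le\sum_{j<k}e_j\le2(2\sqrt k/\Delta)^{k-1}e_0.$$

Finally, $G_i\succeq s_*^2\Pi_{r_i}$, and tensor powers preserve the order of positive semidefinite matrices. So $\langle P_0,H_kP_0\rangle\ge\alpha s_*^{2k}e_0^2$, which gives (7). ∎

**Lemma A.3.** *Assume $\Delta$-separation. Let $H$ be positive semidefinite on forms of degree $k$, with $HP^*=0$ and second smallest eigenvalue at least $\lambda>0$. Let $\widehat H$ be symmetric, with $\|\widehat H-H\|\le\tau$ for some $\tau>0$. With probability at least $1-\delta/2$ over $g$, steps 2 and 3 of Algorithm 1 give*

$$\operatorname{dist}(\widehat\Omega,\Omega)\le\Big(\frac{2kq}{\delta\Delta}\Big)^{Ck}\frac\tau\lambda,$$

*and return $k$ lines if this bound is below one.*

*Proof.* The claim is trivial unless the bound is below one. In that case, for large $C$, the smallness conditions used below hold.

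*Eigenvector.* The smallest eigenvalue of $\widehat H$ has absolute value at most $\tau$, so $\|H\widehat P\|\le2\tau$. The component of $\widehat P$ orthogonal to $P^*$ thus has norm at most $2\tau/\lambda\le1/2$. Since $\|P^*\|\le1$, we may rescale $\widehat P$ to $P^*+E$, with $\|E\|\le\epsilon=4\tau/\lambda$.

*Roots.* Let $x(t)=t\mathbf 1-g$ and $t_j=\omega_j^\top g\in[-1,1]$. Then $P^*(x(t))=\prod_j(t-t_j)$. Since $\|\omega_j\|\ge q^{-1/2}$, separation gives $\|\omega_j-\omega_h\|_\infty\ge\Delta/q$. The density of $t_j-t_h$ is therefore at most $q/(2\Delta)$. By a union bound, with probability at least $1-\delta/2$, all root gaps are at least $\xi=\delta\Delta/(qk^2)$.

Put $R=3\sqrt q$ and $r=2\epsilon R^k(2/\xi)^{k-1}$, so that $r<\xi/2$. On the complex circle $|t-t_j|=r$, we have $\|x(t)\|\le R$ and

$$|E(x(t))|\le\epsilon R^k<r(\xi/2)^{k-1}\le|P^*(x(t))|.$$

By Rouché's theorem, each of these $k$ disjoint discs contains exactly one root $\hat t_j$ of $\widehat P(x(t))$. These are all the roots, and they are real by conjugation symmetry.

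*Gradients.* The vector $\nabla P^*(x(t_j))=\omega_j\prod_{h\ne j}(t_j-t_h)$ has norm at least $\xi^{k-1}/\sqrt q$. Bounding the gradient of $E$ and the Hessian of $P^*$ on the ball of radius $R$ gives

$$\|\nabla\widehat P(x(\hat t_j))-\nabla P^*(x(t_j))\|\le k\epsilon R^{k-1}+k^2R^{k-1}r.$$

The sine of the angle between the two gradients is at most this error divided by $\xi^{k-1}/\sqrt q$. This has the claimed form. It is also below $\Delta/2$, so the $k$ lines are distinct. ∎

*Proof of Theorem 4.2.* By Lemma A.1 and Markov's inequality, $\|\widehat H_h-H_h\|\le\tau_h$ for all $h\le k$ with probability at least $1-\delta/2$. Restriction to forms does not increase these errors. On this event, the test in step 1 succeeds at $h=k$, so only matrices of order at most $q^k$ are used.

We have $\tau_h\le\tau_k\le\sqrt{2^{k+1}/\delta}\,(1+4k)^k\mathcal R$. If $\tau_k\ge2^{-k-1}\lambda$, the right-hand side of (6) exceeds one. Otherwise, Lemma A.2 shows that the test fails for every $h<k$, and Lemma A.3 gives (6). Inequality (7) is part of Lemma A.2. ∎

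### A.3 Proof of Theorem 4.3

For a small absolute constant $c$, set

$$\kappa=\frac{s_*\Delta}2,\qquad r=\frac{cs_*^2\kappa}{k^2},\qquad\eta=\frac{cs_*^2r}k,\qquad B=\Big(\frac2\kappa\Big)^k.$$

The constants $C$ in this proof do not depend on $c$.

**Initialization** For i.i.d. Euclidean vectors with mean squared deviation at most $\sigma^2$, the polynomial-time median-of-means estimator has error at most $\eta$ with probability $1-\zeta$, using $C(1+\sigma^2/\eta^2)\log(2/\zeta)$ samples (Hsu and Sabato, 2016). Apply it to the first third of each expert's data, with $\zeta=\alpha\eta/(100kB^2)$, and project onto the unit ball to obtain $\widehat M_i$. Let $Y_i$ be the mean of the second third, and let the $Z_{ih}$ be the means of $k$ equal blocks of the last third. The assumption on $n$ provides enough samples, and also ensures that $6k\sigma^2/n\le\eta^2$.

Call expert $i$ *good* if $\|\widehat M_i-M_i\|\le\eta$, and *bad* otherwise. With probability at least $0.99$, there are at most $\alpha m\eta/(kB^2)$ bad experts. From now on we condition on the first third of the data and assume this event.

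Let $\hat v_i$ be a least right singular vector of $\widehat M_i$. For good $i$, we have $\|M_i\hat v_i\|\le2\eta$, so its line is within $r_1=2\eta/s_*$ of the true one. Call $\hat v_i$ *eligible* if at least $\alpha m/2$ of these lines are within $2r_1$ of it. Greedily select a maximal set of eligible lines at pairwise distances above $6r_1$.

Every good expert is eligible, and every eligible line is within $3r_1$ of a true line. Since $10r_1<\Delta$, exactly one line is selected per intention. These are the $w_j^0$, and $\hat r_i$ is the index of the one nearest to $\hat v_i$. After relabeling, all good experts are labeled correctly. Choosing the signs of the $v_j$ suitably, we have $\|w_j^0-v_j\|\le3\sqrt2\,r_1\le r$.

**The weights** Let $V=(v_j)_j$ and $|W-W'|=\max_j\|w_j-w_j'\|$. Suprema and Lipschitz constants below are over tuples of unit vectors with $|W-V|\le r$.

For good $i$ and $h\ne r_i$, we have $\|\widehat M_iw_h^0\|\ge s_*\Delta-\eta-r\ge\kappa$. Hence $u_{ih}^\top\widehat M_iw_h^0=1$. Since $\|u_{ih}\|\le1/\kappa$,

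$$\sup|u_{ih}^\top Z_{ih}w_h-1|\le(\|Z_{ih}-\widehat M_i\|+2r)/\kappa.$$

The right-hand side has $L^2$ norm at most $4r/\kappa\le1/k$. Independence of the blocks gives

$$\big\|\sup|c_i-1|\big\|_{L^2}\le Ckr/\kappa,\qquad\|\operatorname{Lip}(c_i)\|_{L^2}\le Ck/\kappa.$$

For bad $i$, each factor is at most $\|Z_{ih}\|/\kappa$ in absolute value. Hence $\|\sup|c_i|\|_{L^2}\le B$ and $\|\operatorname{Lip}(c_i)\|_{L^2}\le kB$.

**Three estimates** Let $m_j\ge\alpha m$ be the size of cluster $j$, and define

$$A_j(W)=\frac1{m_j}\sum_{i:\hat r_i=j}c_i(W)\widehat M_i^\top Y_i,\qquad\bar G_j=\frac1{m_j}\sum_{i:r_i=j}G_i.$$

Sum over good and bad experts separately, using $\mathbb E\|Y_iv_j\|\le\eta$ when $r_i=j$. This gives

$$\mathbb E\sup\|A_j(W)-\bar G_j\|\le C(kr/\kappa+\eta)\le Ccs_*^2/k,$$

$$\mathbb E\operatorname{Lip}\big(W\mapsto A_j(W)v_j\big)\le Ck\eta/\kappa\le Ccs_*^2/k.$$

Every summand of $A_j(V)v_j$ has mean zero. If $r_i=j$, this is due to the factor $Y_iv_j$. If $r_i=h\ne j$, it is due to the factor $u_{ih}^\top Z_{ih}v_h$. The summands are independent. Their second moments are at most $C\sigma^2/n$ for good experts and $CkB^2\sigma^2/n$ for bad ones. Hence

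$$\mathbb E\|A_j(V)v_j\|^2\le\frac{C\sigma^2}{nm_j}.$$

Sum each of the three estimates over $j$ and apply Markov's inequality. For small $c$, with probability at least $0.91$, the following hold for all $j$: the supremum is at most $s_*^2/2$, the Lipschitz constant is at most $s_*^2/12$, and

$$\|A_j(V)v_j\|\le\epsilon:=C\sigma\Big(\sum_h\frac1{nm_h}\Big)^{1/2}\le C\min\Big\{\eta,\ \sigma\sqrt{\frac k{\alpha mn}}\Big\}.$$

**Contraction** Let $|W-V|\le r$, and let $w=av_j+x$ be a least right singular vector of $A_j(W)$, with $a\ge0$ and $x\perp v_j$. Since $\|\bar G_jx\|\ge s_*^2\|x\|$,

$$\tfrac12s_*^2\|x\|\le\|A_j(W)x\|\le2\|A_j(W)v_j\|\le2\epsilon+\tfrac16s_*^2|W-V|.$$

It follows that $\|w-v_j\|\le\sqrt2\|x\|\le\frac12|W-V|+6\epsilon/s_*^2$. For small $c$, this is at most $r$. Thus $w$ has the sign required by (8), and the iterates stay in the neighborhood. After $N$ iterations, the error is at most $2^{-N}r+12\epsilon/s_*^2$. ∎

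### A.4 Proof of Theorem 5.1

Fix an expert and drop its index.

**Unbiasedness** Each trajectory set aside contributes only one time step. Thus $A=KF+\Xi$, where the columns of $\Xi$ are i.i.d. $\mathcal N(0,\Lambda)$ and independent of $F$. When $\mu>0$,

$$D=\widetilde K-K=(\Xi_1+\mathrm i\,\Xi_2)S^{-1/2},\qquad\Xi_1=\Xi F^\top S^{-1/2},\quad\Xi_2=\Xi Q.$$

The matrix $[F^\top S^{-1/2},\,Q]$ has orthonormal columns. Given $F$, the $2p$ columns of $\Xi_1$ and $\Xi_2$ are therefore i.i.d. $\mathcal N(0,\Lambda)$. The same holds when $\Xi_2$ is simulated. Hence $e^{\mathrm i\vartheta}D$ has the same conditional law as $D$ for every $\vartheta$. Every homogeneous polynomial of positive degree in $D$ consequently has conditional mean zero.

Let $\mathcal F$ denote the data and randomness used in steps 1 and 2. Since $X(\tau;K)$ is affine in $K$, the matrix $\mathbb E[U_k\mid\mathcal F]$ is a polynomial in $D$ with constant term $G^{\otimes k}$. Thus $\mathbb E[U_k\mid F]=G^{\otimes k}$.

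**Variance** By (9), $\|X(\tau;K)\|_{L^2}\le\beta\sqrt{\operatorname{tr}\Lambda}\le\sigma$. Also, $\|X(\tau;\widetilde K)-X(\tau;K)\|\le\beta\|D\|$. Given $\mathcal F$, the block means are independent. Since $\mu\le1$, each is within $\zeta/\sqrt\mu$ of $M$ in $L^2$, where

$$\zeta=\frac\sigma{\sqrt b}+\frac{\beta\|\Xi_1+\mathrm i\,\Xi_2\|}{\sqrt N}.$$

Expanding $U_k$, which is multilinear in the $2k$ block means, gives

$$\mu^k\,\mathbb E\big[\|U_k-G^{\otimes k}\|^2\mid\mathcal F\big]^{1/2}\le\mu^k\big[(1+\zeta/\sqrt\mu)^{2k}-1\big]\le(1+\zeta)^{2k}-1.$$

A centered Gaussian vector satisfies $\|\cdot\|_{L^{4k}}\le\sqrt{4k}\,\|\cdot\|_{L^2}$. With (9) and $N\ge b\ge n/(4(k+p))$, this yields $\|\zeta\|_{L^{4k}}\le8\sqrt{k(k+p)}\,\rho$.

Next, $\mathbb E\|S/N-\Gamma\|^2\le1/N$, so Weyl's inequality gives $\operatorname{Var}(\mu^k)\le k^2/N$. Moreover, $\|G^{\otimes k}\|\le\|M\|\le\sigma$. Combining these bounds,

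$$\big\|\mu^kU_k-\mathbb E[\mu^k]G^{\otimes k}\big\|_{L^2}\le\big(1+8\sqrt{k(k+p)}\,\rho\big)^{2k}-1+\frac{k\sigma}{\sqrt N}\le(2kp)^{Ck}(\rho+\rho^{2k}).$$

Therefore $\widehat H_k$ has mean $H'=\frac1m\sum_i\mathbb E[\mu_i^k]G_i^{\otimes k}$ and root mean squared error at most $(2kp)^{Ck}\mathcal R$.

**Spectral gap** All eigenvalues of $S/N$ lie in $[0,1]$, so $\mu\ge\det(S/N)$. By the Cauchy–Binet formula and $N\ge p$,

$$\mathbb E\mu\ge\frac{N!}{(N-p)!\,N^p}\det\Gamma\ge\frac{p!}{p^p}\nu^p\ge(\nu/e)^p.$$

If $n\ge16(k+p)/\nu^2$, we also have $\mathbb E\mu\ge\nu-N^{-1/2}\ge\nu/2$. In both cases, Jensen's inequality gives $\mathbb E\mu^k\ge\nu_0^k$. Thus $H'\succeq\nu_0^kH_k$ and $H'P^*=0$. Markov's inequality and Lemma A.3 complete the proof. ∎

### A.5 Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.*

**The environment** Let $\kappa=\sigma/3\ge6$. A *room* with parameter $z\in[-1,1]^2$ has one start state, with zero reward features. There the agent plays $a\sim\mathcal N(\theta,1)$. It then moves to a terminal state $y\in\{\pm1\}^2$ with probability

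$$\tfrac14\big(1+\kappa^{-1}y^\top h(a)\big),\qquad h(a)=z\sin a+\mathbf 1\cos a, \tag{11}$$

and collects the discounted features $\kappa y$. Consequently,

$$\psi(\theta)=e^{-1/2}(z\sin\theta+\mathbf 1\cos\theta).$$

If $\omega$ is in the simplex and $\omega^\top z=0$, the return is $e^{-1/2}\cos\theta$, and $\theta=0$ is globally optimal. At this policy, $M=e^{-1/2}z^\top$ and $\mathbb E\|X\|^2=2\kappa^2$, so (2) holds.

For (a), expert $i$ starts in its own room, whose parameter $z_i$ is hidden, and plays $\theta_i=0$. Take $f=1$ at start states and $f=0$ at terminal states. Then $T=2$, $\beta=2\sqrt2\kappa\le\sigma$ and $\nu=1/2$.

For (b), add a common initial state. There the agent moves to the position $\theta_0+\xi$, where $\xi$ has a smooth compactly supported density with Fisher information at most one. The line is divided into $m$ long intervals, and the $i$-th leads to room $i$. Expert $i$ chooses $\theta_0$ so that the support lies strictly inside the $i$-th interval. Rescale the features for the extra discounting. The expert is then locally optimal, its Jacobian gains a zero row, and $\mathbb E\|X\|^2\le4\kappa^2\le\sigma^2$. The extra move carries no information about the $z_i$, so the rest of the proof covers both forms.

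**Two populations** Let $\eta=\pi/(4k)$ and define

$$z(t)=\big(\sin(t+\eta),\,-\sin(t-\eta)\big),\qquad\omega(t)=\tfrac12\big(1-\tan\eta\cot t,\ 1+\tan\eta\cot t\big).$$

Then $\omega(t)^\top z(t)=0$. The map $\omega$ has period $\pi$ and takes values in the simplex on $[\eta,\pi-\eta]$.

For $u\in[1/3,2/3]$, let the prior $\mathsf P_u$ give each room, independently, the parameter $z(t)$ with $t=(J+u)\pi/k$ and $J$ uniform on $\{0,\dots,2k-1\}$. The intentions are

$$\Omega_u=\{\omega((j+u)\pi/k):0\le j<k\}.$$

We check regularity. First, $\|z(t)\|^2=1-\cos2t\cos2\eta\ge2\sin^2\eta\ge k^{-2}$, so $s_*=1/(2k)$ is admissible. Second, the sine of the angle between two points of this simplex is at least the difference of their first coordinates. The first coordinate of $\omega(t)$ has derivative $\tan\eta/(2\sin^2t)\ge\eta/2$, which gives separation $\pi^2/(8k^2)\ge k^{-2}$. Third, by Chernoff's bound, every intention has at least $m/(2k)$ experts, except with probability $ke^{-m/(8k)}\le1/10$.

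For $t\le2\pi/(3k)$, the same derivative is at least $9k/(32\pi)$. Comparing the smallest first coordinates in the two sets gives

$$\operatorname{dist}(\Omega_u,\Omega_{u'})\ge|u-u'|/4. \tag{12}$$

**Likelihoods** Let $\mathsf Q$ be the law of a trajectory when $z=0$. Relative to $\mathsf Q$, a trajectory has density $1+z^\top V$, where

$$V=\frac{y\sin a}{\kappa+y^\top\mathbf 1\cos a},\qquad\mathbb E_{\mathsf Q}V=0,\qquad\|V\|_1\le w:=\frac3\kappa\le\frac12.$$

Under $\mathsf P_u$, the data of one expert have density

$$L_u=\mathbb E_J\prod_{l=1}^n\big(1+z(t)^\top V_l\big)=\sum_{I\subseteq\{1,\dots,n\}}\mathbb E_J\prod_{l\in I}z(t)^\top V_l. \tag{13}$$

The product over $I$ is a trigonometric polynomial in $t$ of degree at most $|I|$. Averaging over $2k$ equally spaced angles removes all nonzero frequencies below $2k$. Hence the terms with $|I|<2k$ do not depend on $u$. In particular, **if $n<2k$, the law of the whole dataset does not depend on $u$.**

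For general $n$, put $\vartheta=|u-u'|\pi/k$ and $x=nw^2=81/\rho^2$. Let $\mathsf H^2=\mathbb E_{\mathsf Q^n}(\sqrt{L_u}-\sqrt{L_{u'}})^2$ be the squared Hellinger distance. For fixed $J$, the two single-trajectory densities are at least $1/2$ and differ by at most $w\vartheta$. Joint convexity and subadditivity over products give

$$\mathsf H^2\le x\vartheta^2/2. \tag{14}$$

For $\rho\ge1$, we need a sharper bound. Since $z(t+\pi)=-z(t)$, pairing opposite angles and using the inequality of arithmetic and geometric means gives $L_u\ge(1-w^2)^{n/2}\ge e^{-x}$. In the expansion of $L_u-L_{u'}$ given by (13), terms with different $I$ are orthogonal under $\mathsf Q^n$. Each is bounded by $|I|w^{|I|}\vartheta$. Therefore, for $\rho\ge1$,

$$\mathsf H^2\le e^x\,\mathbb E_{\mathsf Q^n}(L_u-L_{u'})^2\le e^x\vartheta^2\sum_{j\ge2k}\frac{j^2x^j}{j!}\le C\vartheta^2\rho^{-4k}.$$

The last step uses $x\le81$ and $x^j\le81^j\rho^{-4k}$. Together with (14), this shows that for every $\rho$,

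$$\mathsf H^2\le\frac{C|u-u'|^2}{(\rho+\rho^{2k})^2}.$$

**Testing** Take $|u-u'|=1/3$ if $n<2k$, and $|u-u'|=\min\{1/3,c\mathcal R\}$ otherwise. The total variation distance between the two dataset laws is at most $\sqrt{m\mathsf H^2}\le1/10$. By (12), under one of the priors, the error is at least $|u-u'|/8$ with probability at least $0.45$. Irregular instances have prior probability at most $0.1$. So on some regular instance, this probability is at least $0.35$. ∎

*Proof of Theorem 6.2.* Take $\kappa=6$.

(a) Use the single MDP of Theorem 6.1(b), but give a room with parameter $t$ the function $h(a)=(\cos(t+a),\sin(t+a))$ in (11). Within this room, $\psi(\theta)=e^{-1/2}(\cos(t+\theta),\sin(t+\theta))$. Every policy in the class therefore has $\|\psi\|\le e^{-1/2}$. Entering this room and playing $\theta=0$ is globally optimal for $\omega\propto(\cos t,\sin t)$. The Jacobian has rank one and norm $e^{-1/2}$.

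Let $\eta=\pi/(4k)$ and expand

$$(\zeta-1)\prod_{l=1}^{k-1}\big(\zeta^2-2\zeta\cos l\eta+1\big)=\sum_{j=0}^{2k-1}b_j\zeta^j.$$

The cosines are positive, so the $b_j$ are nonzero and alternate in sign. The polynomial vanishes at $e^{\mathrm il\eta}$ for $|l|<k$. Put masses proportional to $|b_j|$ on the angles $t=j\eta$, once for even $j$ and once for odd $j$. This gives two priors, each with $k$ intentions, with disjoint supports and equal trigonometric moments up to degree $k-1$.

The density of $n$ trajectories is a trigonometric polynomial of degree $n$ in $t$. For $n<k$, the two dataset laws are thus equal. All masses and separations are positive and depend only on $k$, so the testing argument applies for large $m$.

(b) Let the start state of room $i$ include a feature vector $f$, uniform on the unit sphere of $\mathbb R^p$ and drawn afresh in each trajectory. The agent plays $a\sim\mathcal N(\theta^\top f,1)$. In (11), use

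$$h=z_if_1\sin(a-\theta_i^\top f)+\mathbf 1\cos(a-\theta_i^\top f).$$

As before, $\theta_i$ is globally optimal for the weight orthogonal to $z_i$. The Jacobian has first row $e^{-1/2}z_i^\top/p$, and its other rows are zero. Condition (9) holds with $\nu=1/(2p)$ and $\sigma^2=8p\kappa^2$. Draw the $z_i$ from $\mathsf P_{1/3}$ or $\mathsf P_{2/3}$.

If $n<2k$, take $\theta_i=0$. The trajectory density is still affine in $z_i$, so the two dataset laws coincide, as in (13).

If $n\le p$, draw $\theta_i\sim\mathcal N(0,R^2I)$ independently. Let $F\in\mathbb R^{p\times n}$ collect an expert's feature vectors, $\xi\in\mathbb R^n$ its action noises and $\mathbf y$ its terminal states. The triple $(F,\xi,\mathbf y)$ is independent of $\theta_i$. Given this triple, the action vector has law $\mathcal N(\xi,R^2F^\top F)$.

The matrix $F^\top F$ is almost surely invertible. As $R\to\infty$, the total variation distance between this law and $\mathcal N(0,R^2F^\top F)$ therefore tends to zero. Moreover, the law of $(F,\mathbf y)$ does not depend on $z_i$, because $\mathbb E\sin\xi_l=0$. By dominated convergence, for each fixed $m$, the two dataset laws are within $1/10$ in total variation once $R$ is large. The testing argument completes the proof. ∎
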